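# The Price of Gaussian Shrinkage in Log-Concave Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage-based meta-learning models the task parameters as Gaussian, although real task distributions need not be. We determine the worst-case cost of this choice when the task distribution and the likelihood are both log-concave in the adapted parameters and predictions use exact marginalization. Suppose the Bayes-optimal meta-learner has log-loss regret at most $H$ per task, where $1\le H\le d$ and $d$ is the dimension. Then a Gaussian prior with the true mean and a deliberately shrunken copy of the true covariance has regret $O(H\log^2(e+d/H))$. On a synthetic classification problem, every Gaussian prior has regret at least of this order. For linear predictors the guarantee is dimension-free: an optimal excess loss of $\eta\le1$ per example becomes $O(\eta\log^2(e+1/\eta))$, with no margin or smoothness condition. The proof rests on a new comparison theorem. Every log-concave distribution dominates, in convex order, a distribution close in relative entropy to a shrunken Gaussian.

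## 1 Introduction

A meta-learner summarizes past tasks in a prior and uses that prior to learn a new task from few examples. Chen et al. [1] take the prior to be Gaussian, with a learned center and one shrinkage variance per module. They analyze a one-dimensional example in which the tasks and the observations really are Gaussian, and they leave general models and few-shot classification to future work. This raises a question that comes before any choice of training algorithm: when the tasks are not Gaussian, how much does a Gaussian prior lose against a meta-learner that knows the entire task distribution?

We answer this question, up to a universal constant, for log-concave task distributions and log-concave likelihoods. The first class includes Laplace laws and the uniform law on any convex body. The second includes logistic, probit, softmax and noiseless linear classification on top of an arbitrary fixed network.

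The best general bound we know of follows from the solution of Bourgain's slicing problem [2, 3]. It says that the moment-matched Gaussian loses $O(1)$ nats per observed dimension. In few-shot binary classification, this is no better than guessing the labels. We show that moment matching can indeed be this bad, and that reducing the variance by a logarithmic factor repairs it. The regret is then within a squared logarithm of optimal, and the square cannot be removed by any choice of mean and covariance.

Our proofs use stochastic localization [5], the slicing theorem [3], and a third-moment bound established in recent preprints [6–9]. Related work is reviewed in Appendix A.

## 2 Hierarchical Bayes formulation with log-concave tasks

A task consists of parameters $\theta\sim P$ in $\mathbb R^d$, an observed design $\omega$ that is independent of $\theta$, and observations $y\sim p(y\mid\theta,\omega)$. Modules shared by all tasks are held fixed and are not part of $\theta$, so the likelihood may depend on them in any way. We make two assumptions.

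**(A1)** $P$ has a log-concave density. Its mean is $\phi$ and its covariance is $\Sigma\succ0$.

**(A2)** For every $(\omega,y)$, the map $\theta\mapsto p(y\mid\theta,\omega)\in[0,\infty)$ is log-concave. It depends on $\theta$ only through $X_\omega\theta$, where $X_\omega$ is a matrix of rank at most $r$, and $r\ge1$.

One can always take $r=d$. For a *linear predictor*, whose $N$ labels depend on $\theta$ through $\langle x_1,\theta\rangle,\dots,\langle x_N,\theta\rangle$, one can take $r=N$.

A meta-learner with prior $Q$ has marginal likelihood $p_Q(y\mid\omega)=\int p(y\mid\theta,\omega)\,Q(d\theta)$. Its regret on a new task is

$$R(Q)=\mathbb E\log\frac{p(y\mid\theta,\omega)}{p_Q(y\mid\omega)}=\mathcal I+\mathbb E\log\frac{p_P(y\mid\omega)}{p_Q(y\mid\omega)},\qquad \mathcal I:=I(\theta;y\mid\omega). \tag{1}$$

By the chain rule, $R(Q)$ is the sum over $n$ of the excess log-loss on example $n$ after adapting to the first $n-1$ examples. Every predictor, Bayesian or not, has regret at least the mutual information $\mathcal I=R(P)$.

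We write $\|u\|^2_{\Gamma^{-1}}=u^\top\Gamma^{-1}u$, and $\mathbf I$ is the identity matrix. The letters $c$ and $C$ denote positive universal constants.

**Example (Moment matching fails).** Let $P$ be uniform on $[-\sqrt3,\sqrt3]^d$, so that $\Sigma=\mathbf I$. Observe the $2d$ labels $\mathbf 1\{\pm\theta_i\le\sqrt3\}$. They are deterministic, so $\mathcal I=0$. However, $R(\mathcal N(\phi,\Sigma))=-d\log\Pr(|\mathcal N(0,1)|\le\sqrt3)>0.08\,d$.

## 3 Shrinkage strategy

The example suggests shrinking harder than the true variance prescribes. Our first result shows that this works on every dataset, however the data were generated.

**Theorem 1 (Comparison of marginal likelihoods).** *There is a universal constant $C_0\ge1$ with the following property. Let $P$ satisfy (A1), let $L\ge C_0$, and let $Q=\mathcal N(\phi',\Gamma)$ with $0\prec\Gamma\preceq\Sigma/L$. Let $F:\mathbb R^d\to[0,\infty)$ be log-concave with $0<\int F\,dP<\infty$, and let $m$ be the mean of the posterior proportional to $F\,dP$. Then*

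$$\log\int F\,dQ\ \ge\ \log\int F\,dP-\tfrac12\|m-\phi'\|^2_{\Gamma^{-1}}-d\,e^{-L/C_0}. \tag{2}$$

Apart from the last term, the Gaussian prior pays only its own shrinkage penalty, evaluated at the ideal posterior mean. The shape of the posterior costs nothing, even if it is very narrow or has hard boundaries.

The main ingredient is the following result. Write $Z\preceq_{\rm cx}X$ if $\mathbb E\ell(Z)\le\mathbb E\ell(X)$ for every lower semicontinuous convex $\ell:\mathbb R^d\to(-\infty,\infty]$.

**Theorem 2 (A nearly Gaussian minorant).** *Let $X$ be a centered log-concave vector in $\mathbb R^d$ with covariance $A\succ0$, and let $L\ge6000$. There is a centered vector $Z\preceq_{\rm cx}X$ with*

$$\mathrm{KL}\big(Z\,\|\,\mathcal N(0,A/L)\big)\le d\,e^{-L/6000}.$$

When $X$ is bounded, $Z$ must be bounded too, so it cannot be exactly Gaussian. We prove Theorem 2 in Appendix B and Theorem 1 in Appendix C.

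## 4 Regret evaluation

We now compare Gaussian shrinkage with the Bayes-optimal meta-learner.

**Theorem 3 (Upper bound).** *Assume (A1) and (A2), and let $\mathcal I\le H$ with $H>0$. Put $\Lambda=\log(e+r/H)$ and $L=C_0\Lambda$. Every $Q=\mathcal N(\phi',\Gamma)$ with $\Sigma/(2L)\preceq\Gamma\preceq\Sigma/L$ satisfies*

$$R(Q)\le\mathcal I+C\Lambda^2\min(H,r)+L\|\phi'-\phi\|^2_{\Sigma^{-1}}. \tag{3}$$

**Theorem 4 (Lower bound).** *For all $d$ and $1\le H\le d$, there is a problem satisfying (A1) and (A2), with $\mathcal I\le H$, on which every Gaussian $Q$, with any mean and any covariance, has*

$$R(Q)\ge c\,H\log^2(e+d/H).$$

*The coordinates of $\theta$ are i.i.d. Each task has $N=3d+1$ noiseless labels $\mathbf 1\{\langle x_n,\theta\rangle\ge b_n\}$. The inputs $(x_n,b_n)$ are independent of $\theta$, but they are not i.i.d.*

Together, these give the worst-case price of the Gaussian assumption. For $1\le H\le d$,

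$$\sup_{\text{(A1), (A2)},\ \mathcal I\le H}\ \ \inf_{Q\text{ Gaussian}}R(Q)\ \asymp\ H\log^2(e+d/H). \tag{4}$$

The two logarithms have different causes. Hard boundaries in $P$ force the prior variance down by one logarithm. Exponential tails in $P$ then cost a second one.

**Few-shot prediction.** Taking $r=N$ removes the dimension from the bound.

**Corollary 1.** *Assume (A1) and (A2) for a linear predictor with $N$ examples.*

1. *If $\mathcal I/N\le\eta$ with $0<\eta\le1$, then $Q=\mathcal N(\phi,\Sigma/L)$ with $L=C_0\log(e+1/\eta)$ has $R(Q)/N\le C\eta\log^2(e+1/\eta)$.*
2. *Suppose $y_n=\mathbf 1\{\langle x_n,\theta\rangle\ge b_n\}$, and some sequential classifier has expected error rate at most $\varepsilon\in(0,1/2]$ over the $N$ examples. Use the prior of part 1 with $\eta=\varepsilon\log(e/\varepsilon)$. Its posterior majority vote has expected error rate at most $C\varepsilon\log^3(e/\varepsilon)$.*

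For $\eta\le1/4$, Theorem 4 with $d\ge1/\eta$ and $H=\eta N$ shows that part 1 is sharp.

**Learning the prior.** If $\Sigma$ is modular, then $\mathcal N(\phi,\Sigma/L)$ belongs to the model of [1]. Its parameters and the right amount of shrinkage can then be learned from the few-shot tasks themselves.

**Corollary 2.** *Assume (A1) and (A2) with $r\le d$. Let $\Sigma=\mathrm{Diag}_m(\sigma_m^2\mathbf I)$ for a known partition into modules. Suppose $\|\phi\|_\infty\le U$ and $1/U\le\sigma_m\le U$ for a known $U$. There is a hyperprior on modular Gaussian priors, depending only on the partition and $U$, whose hierarchical Bayes predictor has average regret over $T$ i.i.d. tasks at most*

$$\mathcal I+C\min(H,r)\log^2(e+r/H)+\frac{C\,d\log(2Ud)}{T},\qquad H=\max(\mathcal I,1).$$

Theorem 3 and the corollaries are proved in Appendix C, and Theorem 4 in Appendix D.

## 5 Conclusions

For log-concave tasks and likelihoods, the mean and covariance of the task distribution suffice to come within a squared logarithm of Bayes-optimal regret. No Gaussian prior does better in the worst case. A good shrinkage variance can be much smaller than the true task variance, so the first should not in general be read as an estimate of the second.

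Three limitations remain. The guarantees concern the posterior predictive, and we prove nothing about the MAP plug-in used in [1]. Corollary 2 is statistical and gives no efficient algorithm. We also do not know whether the squared logarithm is necessary when the inputs are i.i.d. and the prior is tuned to one sample size.

## A Related work

Baxter [11] used information-theoretic regret to study learning to learn. The passage between log-loss and mistakes in Corollary 1 follows Haussler et al. [12]. Konobeev et al. [13] establish the optimality of shrinkage in linear regression with Gaussian tasks.

Kakade and Ng [14] bound the regret of Gaussian priors in generalized linear models with bounded curvature. Their bounds depend on the dimension and the parameter norm, and they do not compare with the optimal regret for the task distribution at hand. Simchowitz et al. [15] control the effect of a misspecified prior by its total variation distance from the truth. In our setting that distance is typically close to one.

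Bobkov and Madiman [2] showed that the slicing conjecture is equivalent to $\mathrm{KL}(P\|\mathcal N(\phi,\Sigma))\le Cd$ for log-concave $P$. Applying this and [3] to $X_\omega\theta$ gives $R(\mathcal N(\phi,\Sigma))\le\mathcal I+Cr$. Theorem 3 improves on this bound when $\mathcal I\ll r$.

The closest results to Theorem 2 compare expectations of gauges. For an isotropic log-concave $X$ and a standard Gaussian $G$, the quantities $\mathbb E\|X\|$ and $\mathbb E\|G\|$ agree within a factor $C\sqrt{\log d}$. The lower bound on $\mathbb E\|X\|$ is due to Bizeul and Klartag [4] and the upper bound to Eldan and Lehec [10]; see [8, Theorem 1.2] for this form. Theorem 2 treats all convex functions at once, including those with infinite values. It also covers every dilation above a constant.

We take from [4, 10] the idea of comparing the localization martingale with a Brownian motion. Bounding relative entropy by the energy of an adapted shift is a standard method [16, 17]. The last step of Lemma 3 is the information inequality used by Russo and Zou [18].

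## B Construction of the nearly Gaussian minorant

### B.1 Stochastic localization

A distribution is *isotropic* if it has mean zero and covariance $\mathbf I$. We use three known results.

**Slicing** ([3]; see [19] for the formulation for measures). There is a universal $C_s\ge1$ such that every isotropic log-concave density on $\mathbb R^n$ is bounded by $C_s^n$.

**Third moments** ([6], closely related to [7]; also [8, Corollary A.4] and [9, Eq. (11)]). For every isotropic log-concave $\xi$ and every vector $u$,

$$\big\|\mathbb E[\langle\xi,u\rangle\,\xi\xi^\top]\big\|_{\rm HS}^2\le8|u|^2. \tag{5}$$

**Localization** ([5, 10]). Let $\mu$ be isotropic and log-concave on $\mathbb R^d$, and let $W$ be a standard Brownian motion. There are adapted probability measures $\mu_t(dx)\propto\exp(\langle c_t,x\rangle-\frac12x^\top B_tx)\,\mu(dx)$, defined for all $t\ge0$, with means $a_t$ and covariances $A_t\succ0$, such that $\mu_0=\mu$ and

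$$a_t=\int_0^tA_s^{1/2}dW_s,\qquad B_t=\int_0^tA_s^{-1}ds,\qquad dA_t=\sum_iA_t^{1/2}H_{i,t}A_t^{1/2}\,dW_{i,t}-A_t\,dt. \tag{6}$$

Here $H_{i,t}=\mathbb E_{\mu_t}[\xi_i\,\xi\xi^\top]$ with $\xi=A_t^{-1/2}(x-a_t)$. The martingale $a_t$ converges in $L^2$, and its limit $a_\infty$ has law $\mu$.

The left side of (5) equals $u^\top(\sum_iH_{i,t}^2)u$ for this $\xi$. Hence $\sum_iH_{i,t}^2\preceq8\mathbf I$. Below, scalar functions act on symmetric matrices through their eigenvalues.

**Lemma 1 (Few eigenvalues escape).** *For every integer $k\ge1$ and every $s\le t_k:=1/(25k)$,*

$$\mathbb E\,\#\{i:\lambda_i(A_s)<1/4\}\le de^{-k},\qquad \mathbb E\,\mathrm{tr}(A_s-4\mathbf I)_+\le4de^{-k}.$$

*Proof.* For $a,b\ge0$ and $x,z>0$ we have $x^az^b+x^bz^a\le x^{a+b}+z^{a+b}$. Working in an eigenbasis gives $\mathrm{tr}(M^aHM^bH)\le\mathrm{tr}(M^{a+b}H^2)$ for $M\succ0$ and symmetric $H$.

By Itô's formula and (6), the drift of $\mathrm{tr}A^k$ is

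$$-k\,\mathrm{tr}A^k+\frac k2\sum_i\sum_{j=1}^{k-1}\mathrm{tr}(A^jH_iA^{k-j}H_i)\le4k^2\,\mathrm{tr}A^k.$$

The drift of $\mathrm{tr}A^{-k}$ is

$$k\,\mathrm{tr}A^{-k}+\frac k2\sum_i\sum_{j=0}^{k}\mathrm{tr}(A^{-j}H_iA^{j-k}H_i)\le9k^2\,\mathrm{tr}A^{-k}.$$

Thus $e^{-9k^2s}\,\mathrm{tr}A_s^{\pm k}$ are nonnegative local supermartingales. For $s\le t_k$ it follows that $\mathbb E\,\mathrm{tr}A_s^{\pm k}\le de^{9k/25}$. Finally, $\mathbf 1\{\lambda<1/4\}\le(4\lambda)^{-k}$, $(\lambda-4)_+\le4(\lambda/4)^k$, and $\log4-9/25>1$. □

### B.2 From an approximate Gaussian to an entropy bound

**Lemma 2.** *Let $X$ be isotropic and log-concave in $\mathbb R^d$, and let $k\ge1$ be an integer. There are jointly distributed vectors $g\sim\mathcal N(0,\mathbf I)$ and $\zeta$ with*

$$\frac{g+\zeta}{10\sqrt k}\preceq_{\rm cx}X,\qquad\mathbb E\zeta=0,\qquad\mathbb E|\zeta|^2\le de^{-k}.$$

*Proof.* Run the localization for the law of $X$, and set $t=t_k$. Define the commuting symmetric matrices

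$$S_s=\min(A_s,1/4)^{1/2},\qquad O_s=S_sA_s^{-1/2},\qquad O'_s=(\mathbf I-O_s^2)^{1/2}.$$

Take an independent Brownian motion $W'$, and put

$$dV=O\,dW+O'dW',\qquad dV'=O'dW-O\,dW'.$$

This transformation is orthogonal. By Lévy's characterization, $(V,V')$ is a standard Brownian motion in $\mathbb R^{2d}$. Since $dW=O\,dV+O'dV'$,

$$a_t=\int_0^tS_s\,dV_s+\int_0^tA_s^{1/2}O'_s\,dV'_s.$$

The process $V'$ remains a Brownian motion after the whole path of $V$ is added to the filtration. The second integral is square integrable, so it has conditional mean zero given $V$.

Let $Y=\mathbb E[a_t\mid V]$. Conditional Jensen gives $Y\preceq_{\rm cx}a_t\preceq_{\rm cx}a_\infty\sim X$. By Jensen again, the Itô isometry and Lemma 1,

$$\mathbb E\big|Y-\tfrac12V_t\big|^2\le\int_0^t\mathbb E\big\|S_s-\tfrac12\mathbf I\big\|_{\rm HS}^2\,ds\le\frac t4\,de^{-k}.$$

Take $g=V_t/\sqrt t$ and $\zeta=2Y/\sqrt t-g$, and note that $\sqrt t/2=1/(10\sqrt k)$. □

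A small error in $L^2$ does not bound relative entropy, and smoothing with extra Gaussian noise could destroy the convex order. We instead sum independent copies at geometrically decreasing scales. The Gaussian part of each copy absorbs the error of the preceding one.

*Proof of Theorem 2.* By a linear change of variables, assume $A=\mathbf I$. Put $k=\lfloor L/1200\rfloor$ and $b=\sqrt{3/L}$. For $j\ge1$, take independent pairs $(g_j,\zeta_j)$ from Lemma 2 with parameter $jk$, and define

$$Z=b\sum_{j\ge1}2^{-j}(g_j+\zeta_j).$$

The series in $g_j$ and in $\zeta_j$ converge absolutely, both almost surely and in $L^2$. In particular, $Z$ is centered.

We first check the convex order. We have $Z=\sum_j\alpha_jY_j$, where $Y_j\preceq_{\rm cx}X$ and $\alpha_j=10b\,2^{-j}\sqrt{jk}$. These weights satisfy $\sum_j\alpha_j\le20b\sqrt k\le1$. Since also $0\preceq_{\rm cx}X$, convexity shows that every partial sum is dominated by $X$. To pass to the limit, subtract an affine minorant from the test function and apply Fatou's lemma.

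For the entropy bound, put $\tilde g_1=g_1$ and $\tilde g_j=g_j+2\zeta_{j-1}$ for $j\ge2$. Then

$$Z=b\sum_{j\ge1}2^{-j}\tilde g_j.$$

The first $j-1$ pairs determine $\tilde g_1,\dots,\tilde g_{j-1}$. Given these pairs, $\tilde g_j\sim\mathcal N(2\zeta_{j-1},\mathbf I)$. The chain rule and convexity of relative entropy therefore give, for every $n$,

$$\mathrm{KL}\big((\tilde g_j)_{j\le n}\,\|\,(g_j)_{j\le n}\big)\le2\sum_{j\ge1}\mathbb E|\zeta_j|^2\le4de^{-k}.$$

Now $b\sum_j2^{-j}g_j\sim\mathcal N(0,\mathbf I/L)$. Data processing and lower semicontinuity yield

$$\mathrm{KL}\big(Z\,\|\,\mathcal N(0,\mathbf I/L)\big)\le4de^{-k}\le4e\,d\,e^{-L/1200}.$$

For $L\ge6000$ this is at most $de^{-L/6000}$. □

## C Derivation of the upper bounds

### C.1 Marginal likelihood

*Proof of Theorem 1.* Put $c_0=1/(2\pi eC_s^2)$ and $C_0=6000/c_0$. By an affine change of variables, assume that $P$ is isotropic. After changing $F$ on a null set, assume that $F$ is upper semicontinuous.

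The posterior $\rho\propto F\,dP$ is log-concave, with mean $m$ and covariance $A\succ0$. It satisfies

$$\log\int F\,dP=\mathbb E_\rho\log F-\mathrm{KL}(\rho\|P). \tag{7}$$

Both terms on the right are finite, because $\log F$ has an affine majorant and $\rho$ has a finite mean.

*Step 1: narrow directions are already paid for under $P$.* Let $E$ be the span of the eigenvectors of $A$ with eigenvalues below $c_0$. Call these eigenvalues $\lambda_1,\dots,\lambda_n$. The marginal $\rho_E$ has entropy at most $\frac12\sum_{i\le n}\log(2\pi e\lambda_i)$. The marginal $P_E$ is isotropic and log-concave, so its density is at most $C_s^n$. Therefore

$$\mathrm{KL}(\rho\|P)\ge\mathrm{KL}(\rho_E\|P_E)\ge\frac12\sum_{i\le n}\log\frac{c_0}{\lambda_i}. \tag{8}$$

*Step 2: a tilted Gaussian integral.* Let $f(u)=F(m+u)$, and for $G\succ0$ define

$$\Psi(G)=\min_{h\in\mathbb R^d}\int f(u)\,e^{\langle h,u\rangle}\,\mathcal N(0,G)(du).$$

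The integral is finite and smooth in $h$. The point $m$ lies in the interior of the support of $F$, so the integral tends to infinity with $|h|$ and the minimum is attained. Expanding the density of $Q$ around $m$ gives

$$\int F\,dQ\ge\exp\big(-\tfrac12\|m-\phi'\|^2_{\Gamma^{-1}}\big)\,\Psi(\Gamma). \tag{9}$$

We claim that whenever $0\prec G\preceq G'$,

$$\Big(\frac{\det G}{\det G'}\Big)^{1/2}\Psi(G)\ \le\ \Psi(G')\ \le\ \Psi(G). \tag{10}$$

The left inequality follows by comparing the two Gaussian densities pointwise.

For the right inequality, let $h$ attain $\Psi(G)$ and put $f_h(u)=f(u)e^{\langle h,u\rangle}$. Optimality of $h$ gives $\int uf_h(u)\,\mathcal N(0,G)(du)=0$. The function $J(x)=\int f_h\,d\mathcal N(x,G)$ therefore has zero gradient at $0$. It is positive, and it is log-concave by Prékopa's theorem, so $J\le J(0)$ everywhere. Averaging over $x\sim\mathcal N(0,G'-G)$ gives

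$$\Psi(G')\le\int f_h\,d\mathcal N(0,G')\le J(0)=\Psi(G).$$

*Step 3: the minorant of the posterior.* Put $\Gamma_0=A/(c_0L)$. Apply Theorem 2 to the centered posterior, with $c_0L\ge6000$ in place of $L$. The resulting $Z$ is centered and satisfies $\mathbb E\log f(Z)\ge\mathbb E_\rho\log F$. For each $h$, the Gibbs variational inequality gives

$$\log\int f(u)\,e^{\langle h,u\rangle}\,\mathcal N(0,\Gamma_0)(du)\ge\mathbb E\log f(Z)-\mathrm{KL}\big(Z\,\|\,\mathcal N(0,\Gamma_0)\big).$$

Hence

$$\log\Psi(\Gamma_0)\ge\mathbb E_\rho\log F-de^{-L/C_0}. \tag{11}$$

*Step 4: changing the covariance.* Let $M=\Gamma^{-1/2}\Gamma_0\Gamma^{-1/2}$ and $\Gamma_1=\Gamma^{1/2}\min(M,1)\,\Gamma^{1/2}$. Then $\Gamma_1\preceq\Gamma$ and $\Gamma_1\preceq\Gamma_0$. Using both halves of (10),

$$\Psi(\Gamma)\ge\big(\det\min(M,1)\big)^{1/2}\,\Psi(\Gamma_1)\ge\big(\det\min(M,1)\big)^{1/2}\,\Psi(\Gamma_0).$$

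The matrix $M$ has the same eigenvalues as $\Gamma_0^{1/2}\Gamma^{-1}\Gamma_0^{1/2}\succeq L\Gamma_0=A/c_0$. By (8), it follows that

$$\log\Psi(\Gamma)\ge\log\Psi(\Gamma_0)-\mathrm{KL}(\rho\|P).$$

Combining this with (7), (9) and (11) proves (2). □

### C.2 Regret

It remains to bound how far the posterior mean moves.

**Lemma 3.** *Let $\theta$ be isotropic and log-concave in $\mathbb R^d$, let $y$ be any observation, and put $m=\mathbb E[\theta\mid y]$. For every integer $k\ge1$,*

$$\mathbb E|m|^2\le416\,k\,\big(I(\theta;y)+de^{-k}\big).$$

*Proof.* Realize $\theta=\int_0^\infty A_s^{1/2}dW_s$ by (6), and generate $y$ conditionally independently of $W$ given $\theta$. Put $t=t_k$ and $\bar A=t^{-1}\int_0^tA_s\,ds$.

The Brascamp–Lieb inequality gives $A_s\preceq B_s^{-1}$ for $s>0$. Thus $\frac d{ds}B_s=A_s^{-1}\succeq B_s$, and so $B_s\succeq e^{s-t}B_t$ for $s\ge t$. Operator convexity of the inverse gives $B_t^{-1}\preceq\bar A/t$.

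Set $\beta_s=1$ for $s\le t$ and $\beta_s=e^{t-s}/t$ for $s>t$. We have just shown that $A_s\preceq\beta_s\bar A$ for $s>t$. The map $M\mapsto\mathrm{tr}(M-4\mathbf I)_+$ is monotone and convex, so Lemma 1 gives

$$\mathbb E\,\mathrm{tr}(A_s-4\beta_s\mathbf I)_+\le4\beta_s\,de^{-k}\qquad\text{for all }s\ge0.$$

Let $v=\int_0^\infty\beta_s\,ds=t+1/t\le26k$. Split $\theta=\theta'+\theta''$, where $\theta'=\int_0^\infty\min(A_s,4\beta_s)^{1/2}dW_s$. Then

$$\mathbb E\,e^{\langle h,\theta'\rangle}\le e^{2v|h|^2}\quad\text{for all }h,\qquad\mathbb E|\theta''|^2\le4v\,de^{-k}.$$

The first bound holds because the quadratic variation of $\theta'$ is at most $4v\mathbf I$. The second follows from the Itô isometry and $(\sqrt x-\sqrt z)_+^2\le(x-z)_+$.

By data processing, $I(\theta';y)\le I(\theta;y)$. Apply the Donsker–Varadhan inequality to the function $\lambda\langle m,\theta'\rangle-2v\lambda^2|m|^2$. Its exponential has mean at most one under the product of the marginals of $\theta'$ and $y$. With $\lambda=1/(8v)$, this gives

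$$\mathbb E\langle m,\theta'\rangle\le8v\,I(\theta;y)+\tfrac14\mathbb E|m|^2.$$

Also $\mathbb E\langle m,\theta''\rangle\le\frac14\mathbb E|m|^2+\mathbb E|\theta''|^2$. Adding the two bounds and using $\mathbb E\langle m,\theta\rangle=\mathbb E|m|^2$ gives $\mathbb E|m|^2\le16v\,(I(\theta;y)+de^{-k})$. □

*Proof of Theorem 3.* Condition on $\omega$, and delete redundant rows so that $X=X_\omega$ has full row rank. Designs of rank zero contribute no regret.

The vector $u=X\theta$ is log-concave, has dimension at most $r$, and has covariance $K=X\Sigma X^\top$. The likelihood is log-concave in $u$. Under $Q$, the vector $u$ is Gaussian with mean $X\phi'$ and covariance between $K/(2L)$ and $K/L$.

Write $m=\mathbb E[u\mid y,\omega]$. Theorem 1 gives, almost surely,

$$\log\frac{p_P(y\mid\omega)}{p_Q(y\mid\omega)}\le L\|m-X\phi'\|^2_{K^{-1}}+re^{-\Lambda}.$$

Since $\mathbb E[m\mid\omega]=X\phi$ and $X^\top K^{-1}X\preceq\Sigma^{-1}$,

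$$\mathbb E\|m-X\phi'\|^2_{K^{-1}}\le\mathbb E\|m-X\phi\|^2_{K^{-1}}+\|\phi'-\phi\|^2_{\Sigma^{-1}}.$$

The first term on the right is at most $r$ by Jensen's inequality. For a second bound, note that $re^{-\Lambda}\le\min(H,r)$. Apply Lemma 3 given $\omega$, with $k=\lceil\Lambda\rceil\le2\Lambda$, and average over $\omega$. This bounds the same term by $1664\,\Lambda H$. Substituting in (1) proves (3). □

*Proof of Corollary 1.* Part 1 is Theorem 3 with $r=N$ and $H=\eta N$.

For part 2, let $h_2$ be the binary entropy in nats. The labels are deterministic given $(\theta,\omega)$, so $\mathcal I$ is their conditional entropy given $\omega$. The chain rule, Fano's inequality and concavity give $\mathcal I\le Nh_2(\varepsilon)\le N\varepsilon\log(e/\varepsilon)$. Each mistake of the majority vote incurs log-loss at least $\log2$. Its expected number of mistakes is therefore at most $R(Q)/\log2$, and part 1 applies. □

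*Proof of Corollary 2.* Use the uniform hyperprior on the following finite set $\mathcal Q$ of modular Gaussians. Each coordinate of the center is a multiple of $1/(U\sqrt d)$ in $[-U,U]$. Each module variance is a power of two between $1/(2U^2C_0\log(e+d))$ and $U^2$. Then $\log|\mathcal Q|\le Cd\log(2Ud)$.

Let $L$ be as in Theorem 3. Since $H\ge1$ and $r\le d$, we have $1\le L\le C_0\log(e+d)$. So some $Q=\mathcal N(\phi',\Gamma)\in\mathcal Q$ satisfies $\Sigma/(2L)\preceq\Gamma\preceq\Sigma/L$ and $\|\phi'-\phi\|^2_{\Sigma^{-1}}\le1$.

The hierarchical marginal likelihood of the $T$ tasks is at least $|\mathcal Q|^{-1}\prod_tp_Q(y_t\mid\omega_t)$. Its total regret is thus at most $TR(Q)+\log|\mathcal Q|$. Now apply (3), and absorb its last term using $L\le C_0\Lambda^2\min(H,r)$. □

## D A classification problem that is hard for every Gaussian prior

*Proof of Theorem 4.* Put $\varepsilon=H/d$, and let $\varepsilon_0$ be a sufficiently small universal constant.

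If $\varepsilon>\varepsilon_0$, take $P$ uniform on $[-1,1]^d$. Observe the signs of $\lfloor H\rfloor$ coordinates, repeating them to obtain $3d+1$ labels. Then $\mathcal I=\lfloor H\rfloor\log2\le H$, and the bound $R(Q)\ge\mathcal I$ suffices.

From now on $\varepsilon\le\varepsilon_0$. Note that $d\ge1/\varepsilon$. All $o(\cdot)$ terms refer to $\varepsilon\to0$, uniformly in $d$ and $Q$.

**The problem.** Let $t=\frac14\log(1/\varepsilon)$. The coordinates $\theta_i$ are i.i.d. with density proportional to $e^{-x}$ on $[0,2t]$. They satisfy $\mathbb E\theta_i\le1$ and $\mathbb E\theta_i^2\le2$. Put

$$a=\Pr(\theta_i\ge t)=\frac1{1+e^t},\qquad n=ad\ \ge\ \tfrac12\varepsilon^{1/4}d\ \ge\ \tfrac12\varepsilon^{-3/4}.$$

The first $2d+1$ labels test the inequalities that define

$$K=\Big\{x\in[0,2t]^d:\ \sum_ix_i\le2d\Big\}.$$

With probability $\alpha=\varepsilon/(4at)$ the design is *informative*, and the last $d$ labels are $\mathbf 1\{\theta_i\ge t\}$. Otherwise the last $d$ labels repeat earlier tests.

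Every likelihood is the indicator of a convex set, which we call the cell of $\theta$. So (A1) and (A2) hold, and

$$R(Q)=\mathbb E[-\log Q(\text{cell of }\theta)].$$

Chebyshev's inequality gives $\Pr(\theta\notin K)\le2/d$. Since $h_2(a)\le2at$,

$$\mathcal I\le h_2(2/d)+\alpha d\,h_2(a)\le\tfrac12+\tfrac H2\le H.$$

Fix a Gaussian $Q$, possibly degenerate, and let $x\sim Q$. Put $\Delta=-\log Q(K)$. The cell lies in $K$ whenever $\theta\in K$, so $R(Q)\ge\Delta/2$. We must show that $R(Q)\ge cHt^2$, so we may assume $\Delta\le Ht^2$.

**The boundary forces small conditional variances.** Let $G=\{i:\mathbb E_Q[x_i\mid x\in K]\le4\}$. These conditional means are nonnegative and sum to at most $2d$, so $|G|\ge d/2$.

Put $s=100/\sqrt t$. Select indices of $G$ one at a time, each having conditional variance under $Q$ greater than $s^2$ given the coordinates already selected. Stop when no such index remains, and call the selected set $J$.

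We claim that $J$ is small. Let $\delta=e^{-t}$ and $\psi(z)=\mathbf 1\{z\ge0\}\,e^{-\delta z/100}$. Consider a scalar Gaussian $z$ with standard deviation at least $s$.

- If $\mathbb Ez\le100$, then $\Pr(z<0)\ge\Pr(\mathcal N(0,1)<-\sqrt t)\ge\delta$.
- If $\mathbb Ez>100$, then $\psi(z)\le e^{-\delta}$ with probability at least $1/2$.

In both cases $\mathbb E\psi(z)\le1-\delta/4$. Successive conditioning gives the upper bound below, and Jensen's inequality conditional on $K$ gives the lower bound:

$$e^{-\Delta-\delta|J|/25}\ \le\ \mathbb E_Q\prod_{i\in J}\psi(x_i)\ \le\ e^{-\delta|J|/4}.$$

Hence $|J|\le5\Delta/\delta\le5t^2\varepsilon^{3/4}d$, and so

$$|J|+1=o(n). \tag{12}$$

Gaussian regression gives $x_G=u_0+Bx_J+z$ for a fixed vector $u_0$ and matrix $B$, where $z\sim\mathcal N(0,\Xi)$. By the stopping rule, every diagonal entry of $\Xi$ is at most $s^2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^G$ onto the span of $u_0$ and the columns of $B$. Its rank is at most $|J|+1$.

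**Small conditional variances make the tail expensive.** Define

$$w=\big(\mathbf 1\{\theta_i\ge t\}-a\big)_{i\in G},\qquad v=(\mathbf I-\Pi)w.$$

The vector $w$ is centered with covariance $a(1-a)\mathbf I$. Therefore $\mathbb E\,v^\top\Xi v\le ns^2$ and $\mathbb E|\Pi w|^2\le a(|J|+1)$. By the Markov and Chebyshev inequalities, with probability at least $1-2/d-8/n-1/4\ge1/2$ over $\theta$, all of the following hold:

$$\theta\in K,\qquad\#\{i\in G:\theta_i\ge t\}\ge\frac n4,\qquad v^\top\Xi v\le8ns^2,\qquad|\Pi w|^2\le8a(|J|+1).$$

Fix such a $\theta$, and suppose that the design is informative. Every $x$ in the cell of $\theta$ lies in $K$ and has $x_i\ge t$ whenever $\theta_i\ge t$. Thus

$$\langle w,x_G\rangle\ge\frac{nt}4-2n.$$

Moreover $|x_G|\le2t\sqrt d$, so by (12),

$$|\langle\Pi w,x_G\rangle|\le2t\sqrt{8n(|J|+1)}=o(nt).$$

It follows that $\langle v,x_G\rangle\ge nt/8$ throughout the cell.

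Under $Q$, however, $\langle v,x_G\rangle=\langle v,z\rangle$ is a centered Gaussian with variance at most $8ns^2$. Consequently,

$$-\log Q(\text{cell of }\theta)\ \ge\ \frac{(nt/8)^2}{16ns^2}\ =\ c\,nt^3.$$

The loss is nonnegative on every other outcome, so

$$R(Q)\ge\frac\alpha2\,c\,nt^3=\frac c8\,Ht^2.$$

Since $t$ is comparable to $\log(e+d/H)$, this proves the theorem. □
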